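# Total Information Leakage and the Price of Anarchy in Cache-Based Location Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Users of a location-based service (LBS) can protect one another through a shared cache, because a user whom the cache already serves is free to send a decoy. We determine, up to absolute constants, how much information such a population must leak. Locations are i.i.d. from a known discrete prior, each user is served on arrival with at most one query, cached answers do not expire, and leakage is mutual information. For every prior, service geometry and number $N$ of users, the least total leakage is $\Theta(R+\Gamma_N)$. Here $R$ is the leakage of a lone user. The quantity $\Gamma_N$ is the infimum of $\mathbb E[\min(\tau,N)\log\tau]$ over lists of queries, where $\tau$ is the position of the first query that serves a random location. The lower bound holds even for an online trusted third party, and every equilibrium of selfish users attains it up to a constant. When no query serves more than a fraction $\delta$ of the users, the worst-case price of anarchy tends to exactly $\pi^2/2$ as $\delta\to0$. On grids with power-law priors, staying silent after a cache hit leaks polynomially more than selfish querying.

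**Index Terms**—Location privacy, crowdsourced caching, information leakage, price of anarchy, guesswork.

## 1 Introduction

Location-based services answer queries about nearby points of interest. A useful query must lie close to its sender, so it tells the platform something about where he is.

Centralized defences put a trusted third party (TTP) between the users and the platform. The TTP sees the true locations, keeps a cache, and can prefetch answers for later users [1]. It is also a single point of failure.

Decentralized defences let the users share the cache themselves. In [2], a user stays silent when his peers can serve him. In [3], dummy locations are chosen to raise later hit rates. Building on the single-user privacy game of [4], Hong and Duan [5] formulated a sequential game in which each user has a hard service radius and maximizes his own privacy against a Bayesian adversary. They observed that a user who hits the cache should still query, since his decoy conceals those who miss.

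The performance guarantees in [5] are for a uniform prior on an interval, and the benchmark is the best that each user can do with the cache he inherits. Yet every query also changes the cache of all later users. This suggests two questions.

**Question 1.** *What is the least total leakage of $N$ users, over all ways of coordinating their queries?*

**Question 2.** *How much is lost if there is no TTP and every user protects only himself?*

Decoys also cost bandwidth, so one would like to know how much they achieve.

**Question 3.** *Does querying after a cache hit change the order of growth of the leakage?*

We answer these questions for identically distributed users. We measure privacy by the adversary's remaining uncertainty, a criterion advocated in [6], in place of the expected distance used in [5]. Section 7 returns to distance.

Several tools come from earlier work. For one user without a cache, the least leakage is a form of Körner's entropy [7], and Liao *et al.* [8] give the optimal mechanism. The optimal query law is proportionally fair in the sense of [9]. Proportional fairness is known to be constant-competitive for scheduling [10], [11], where jobs accumulate deterministic progress. Our quantity $\Gamma_N$ is a moment of guesswork under distortion [12]. Minimizing the first moment is min-sum set cover, for which the greedy algorithm has ratio 4 [13].

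The closest precedent for our sharp constant concerns disjoint service areas. There, selfish users query the areas in size-biased order, and their expected number of cache misses is the stationary cost of the move-to-front rule. Chung, Hajela and Seymour [14] bounded that cost by $\pi/2$ times the optimum using Hilbert's inequality, and inverse-square weights show that this is tight [15]. We borrow those weights. Service flexibility makes the areas overlap, and both the argument and the constant change.

Our main results are as follows.

- *Fundamental limit of cooperation:* The least total leakage is $\Theta(R+\Gamma_N)$ with absolute constants (Theorem 1). To our knowledge, this is the first characterization for shared-cache schemes that holds for every prior and geometry.
- *Sharp price of anarchy:* Every selfish equilibrium is within an absolute constant of the best online TTP. As the largest population share served by one query tends to zero, the worst-case ratio tends to $\pi^2/2\approx4.93$ (Theorem 2). The tight instances are finite graphs.
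- *Polynomial gain over hiding:* On $\mathbb Z^d$, let the prior decay like $|x|^{-ad}$ with $a>1$. The best hiding scheme leaks $\Theta(N^{1/a}\log N)$. Selfish querying leaks polynomially less, and its total leakage is bounded exactly when $a>2$.
- *Other adversaries:* The same equilibria are within a factor $\pi^2/2$ of optimal in total variation, up to an additive $\pi^2/4$. In contrast, when users maximize expected Manhattan distance, the worst equilibrium can lose an unbounded factor.

Section 2 gives the model and Section 3 the equilibrium. Sections 4, 5 and 6 answer the three questions in turn. Section 7 treats other privacy measures, and Section 8 concludes. The longer proofs are in the appendices.

## 2 System Model and Problem Formulation

### 2.1 Query Schemes with a Shared Cache

Let $\mathcal M$ be a finite or countable set of locations with a known prior $\psi>0$. Let $\mathcal Y$ be a finite or countable set of queries. Each location $x$ is *served* by a finite nonempty set $B_x\subseteq\mathcal Y$. Write
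$$S_y=\{x:y\in B_x\},\qquad \delta=\sup_y\psi(S_y).$$
Silence is a query $\bot$ with $S_\bot=\emptyset$.

The service flexibility of [5] is the case in which $B_x$ is the set of grid points within distance $Q$ of $x$. Privately known flexibilities are included by making the radius part of $x$.

Users $1,\dots,N$ arrive with independent locations $X_i\sim\psi$. One query $Y_i$ is sent at each arrival, and its answer is cached. Write $Y^i=(Y_1,\dots,Y_i)$. User $i$ faces the uncovered set
$$U_i=\mathcal M\setminus\bigcup_{s<i}S_{Y_s}.$$

**Definition 1 (Query scheme).** A *scheme* is a joint law of locations and queries in which, for every $i$, $X_i$ is independent of $Y^{i-1}$ and $X_i\notin U_{i+1}$ almost surely. It is *decentralized* if each $Y_i$ is drawn with fresh randomness from a channel $f_i(\cdot\,|X_i,Y^{i-1})$.

This definition includes an online TTP that chooses $Y_i$ from $X_1,\dots,X_i$ and secret randomness.

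Let $W_i=\mathbb E\,\psi(U_i)$ be the probability that user $i$ misses the cache. The expected number of misses is $\mu_N=\sum_{i\le N}W_i$.

### 2.2 Leakage to the Adversary

The adversary knows the scheme and sees every query. Under logarithmic loss, his gain against user $i$ is $I(X_i;Y^N)$. Logarithms are natural. The *total leakage* is
$$L_N=\sum_{i\le N}I(X_i;Y^N)\ \ge\ \sum_{i\le N}I(X_i;Y_i\,|\,Y^{i-1}).\tag{1}$$
The inequality uses the independence of $X_i$ and $Y^{i-1}$. In a decentralized scheme, later queries are independent of $X_i$ given $Y^i$. Then (1) is an equality term by term, and $L_N=I(X^N;Y^N)$.

Let $L_N^{opt}$ be the infimum of $L_N$ over all schemes. We assume throughout that $R=L_1^{opt}$ is finite, since otherwise every scheme leaks an infinite amount.

### 2.3 Game Formulation

Each user observes the cache and commits to a channel. The adversary then makes his Bayesian inference.

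**Definition 2 (Equilibrium).** An *equilibrium* is a decentralized scheme in which, after every history, the current user's channel minimizes his own leakage subject to his being served.

We write $L_N^{eq}$ for the total leakage of an arbitrary equilibrium.

## 3 Selfish Obfuscation against the Inference Attack

For $U\subseteq\mathcal M$ and a distribution $q$ on $\mathcal Y$, define
$$J_U(q)=\sum_{x\in U}\psi(x)\log\frac1{q(B_x)},\qquad R(U)=\min_qJ_U(q).$$
Let $f_q$ be the channel that draws from $q$ when $x\notin U$, and from $q$ conditioned on $B_x$ when $x\in U$.

The following lemma adapts the single-user solution of [8] to a user with a cache.

**Lemma 1.** *Suppose a user faces the uncovered set $U$.*

*(a) A feasible channel with output law $q$ leaks at least $J_U(q)$. The least leakage is $R(U)$, and it is attained. Every optimal channel equals $f_q$, where $q$ is its own output law and minimizes $J_U$.*

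*(b) A distribution $q$ minimizes $J_U$ if and only if*
$$\sum_{x\in U\cap S_y}\frac{\psi(x)}{q(B_x)}\le\psi(U)\quad\text{for all }y.\tag{2}$$
*In that case, every minimizer $q'$ has $q'(B_x)=q(B_x)$ on $U$ and is supported on queries for which (2) is tight.*

In particular, $R=R(\mathcal M)$ and equilibria exist. While $U\ne\emptyset$, a selfish user never hides, and each query serves some new location. A decoy must resemble the query of a user who misses, so selfish users fill the cache as a side effect. We next compare their speed with that of a planner.

## 4 Fundamental Limit on the Total Leakage

**Definition 3 (Query plan).** A *plan* is a fixed sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of queries that eventually serves every location. Let $\tau(x)=\min\{j:\sigma_j\in B_x\}$, and write $\tau=\tau(X)$ for $X\sim\psi$. Define
$$\Gamma_N=\inf_\sigma\mathbb E\big[\min(\tau,N)\log\tau\big].$$

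Intuitively, a location at position $\tau$ stays exposed for $\min(\tau,N)$ arrivals, and each exposure costs about $\log\tau$.

Put $\lambda=\log(1/\delta)-1$. Since $\Pr(\tau\le k)\le k\delta$, we have $\mathbb E\log\tau\ge\int_0^1\log(v/\delta)\,dv=\lambda$. Both $\min(\tau,N)$ and $\log\tau$ are nondecreasing in $\tau$. Chebyshev's association inequality therefore gives, for every plan,
$$\lambda\,\mathbb E\min(\tau,N)\le\mathbb E[\min(\tau,N)\log\tau].\tag{3}$$

### 4.1 A Lower Bound for Every Scheme

**Proposition 1.** *Every scheme satisfies*
$$L_N\ge\max\{R,\ \Gamma_N/3\}\qquad\text{and}\qquad L_N\ge\mu_N(\log\mu_N-2).$$
*If $\lambda>2$, it also satisfies $L_N\ge(1-2/\lambda)\Gamma_N$.*

The proof turns the public transcript of a scheme into a plan. A scheme that leaks little must therefore produce a good plan.

### 4.2 An Upper Bound for Every Equilibrium

Throughout, $\kappa=\pi^2/2$.

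**Proposition 2.** *For every equilibrium and every plan,*
$$\mu_N\le\mathbb E\min\{\kappa(\tau-\tfrac12)+1,\ 2N\}\le\kappa\,\mathbb E\min(\tau,N),\tag{4}$$
$$L_N^{eq}\le\kappa\,\mathbb E[\min(\tau,N)\log\tau]+34\,\mathbb E\min(\tau,N).\tag{5}$$
*Moreover,*
$$L_N^{eq}\le35R+54\,\Gamma_N.\tag{6}$$

The users know neither the plan nor $N$. Condition (2) nevertheless forces them to make progress on every service area that still holds much uncovered mass.

Propositions 1 and 2 together answer Question 1.

**Theorem 1.** *For every instance of the model in Section 2, every $N$ and every equilibrium,*
$$\tfrac14(R+\Gamma_N)\le L_N^{opt}\le L_N^{eq}\le54(R+\Gamma_N),\qquad L_N^{eq}\le197\,L_N^{opt}.$$

We have not tried to optimize these constants. The theorem also identifies when an unlimited population leaks only a finite amount.

**Corollary 1.** *$\sup_NL_N^{opt}<\infty$ if and only if some plan has $\mathbb E[\tau\log\tau]<\infty$.*

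## 5 The Price of Anarchy

When service areas are small, each query serves only a small share of the population. Let $\mathrm{PoA}(\delta_0)$ be the supremum of $L_N^{eq}/L_N^{opt}$ over all instances with $\delta\le\delta_0$, all $N$ and all equilibria.

**Theorem 2.** *Let $0<\delta_0<e^{-3}$ and $\lambda_0=\log(1/\delta_0)-1$. Then*
$$\frac{\pi^2}{2}\le\mathrm{PoA}(\delta_0)\le\frac{\pi^2/2+34/\lambda_0}{1-2/\lambda_0}.$$
*Hence $\mathrm{PoA}(\delta_0)\to\pi^2/2$ as $\delta_0\to0$. The lower bound is approached on finite graphs with service radius one. On these graphs it holds for every equilibrium, even against decentralized schemes.*

The upper bound follows from (3), (5) and Proposition 1.

For the lower bound, we build districts with inverse-square populations. A planner clears them one at a time, starting with the largest. A selfish user slightly prefers queries that cut a thin slice from every district. His successors inherit many partly covered districts, and they make the same choice.

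The upper bounds also give a guarantee for mixed populations.

**Corollary 2.** *Suppose independent users have public types, each with its own prior and service relation, and arrive in any fixed order. In every equilibrium, (4)–(6) hold for each type separately, with $N$ the number of users of that type. Each type thus leaks at most 197 times what it would leak with a TTP and a cache of its own.*

We make no comparison with a TTP that pools different public types.

## 6 To Hide or to Query

Call a scheme *hiding* if $Y_i=\bot$ whenever $X_i\notin U_i$. Let $L_N^{hide}$ be the infimum of $L_N$ over hiding schemes.

**Proposition 3.** *Let locations and non-silent queries be the points of $\mathbb Z^d$, with a fixed service radius $Q\ge0$. Let $\psi(x)=\Theta((1+|x|)^{-ad})$ with $a>1$. As $N\to\infty$, both $L_N^{opt}$ and $L_N^{eq}$ are*
$$\begin{cases}\Theta(N^{2-a}\log N),&1<a<2,\\ \Theta(\log^2N),&a=2,\\ \Theta(1),&a>2,\end{cases}$$
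*whereas $L_N^{hide}=\Theta(N^{1/a}\log N)$. The constants depend on $d$, $Q$ and $\psi$.*

Since $1/a>\max(2-a,0)$, hiding is polynomially worse for every $a>1$. Under hiding, a remote place is covered only after someone near it has been exposed. Decoys usually reach it first. In the plane, the total leakage of selfish users is bounded exactly when the power law is steeper than $|x|^{-4}$.

## 7 Extension to Other Privacy Measures

Define the total variation leakage, as in [16], by
$$A_N=\sum_{i\le N}\mathrm{TV}\big(P_{X_i,Y^N},\,P_{X_i}\times P_{Y^N}\big).$$

For a loss function $D$, the *shortfall* of user $i$ is the amount by which the queries reduce the adversary's error:
$$\inf_{\hat x}\mathbb E\,D(\hat x,X_i)-\inf_g\mathbb E\,D(g(Y^N),X_i).$$
Suppose each $D(\hat x,\cdot)$ varies by at most $\Delta$ over $\mathcal M$. Comparing each posterior with the prior shows that the total shortfall is at most $\Delta A_N$. When $D$ is a distance, as in [5], we may take $\Delta$ to be the diameter of $\mathcal M$.

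**Proposition 4.** *Let $A_N^{opt}$ be the infimum of $A_N$ over all schemes. Every equilibrium of Definition 2 satisfies*
$$A_N=\sum_{i=2}^{N+1}W_i\le\frac{\pi^2}{2}A_N^{opt}+\frac{\pi^2}{4}.$$
*If some $K$ queries serve all locations, then also $A_N\le\pi^2K/4$.*

Thus the average user's expected-distance privacy is within $\pi^2K\Delta/(4N)$ of its largest possible value, for every prior.

Now consider the *distance game*, in which each user instead maximizes the adversary's expected distance error. Selfish play can be much worse in this game.

**Proposition 5.** *For each $\epsilon\in(0,1/6]$ there is an instance with four locations in the Manhattan plane with the following property. For large $N$, some equilibrium of the distance game has total distance shortfall at least $2/3$. Every equilibrium of Definition 2 has total distance shortfall at most $144\epsilon$.*

In this example, users who maximize distance are indifferent to sending the decoys that their successors need.

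## 8 Conclusion

For i.i.d. users with a known prior and a permanent cache, the single-user leakage and one guesswork moment determine the least total leakage up to absolute constants. Selfish users reach this limit without a TTP. When service areas hold small population shares, the worst-case cost of selfishness tends to $\pi^2/2$. The exact constant for discs in the plane remains open, as does the corresponding theory for expiring caches and unknown priors.

## Appendix A: Proof of Lemma 1

The sub-probability vectors on $\mathcal Y$ form a compact set under pointwise convergence. Since each $B_x$ is finite, $J_U$ is lower semicontinuous on this set. It is also nonincreasing in $q$, so a probability vector attains its minimum.

(a) Let $f$ be a feasible channel, and let $q(B_x)>0$ on $U$. Then
$$\sum_x\psi(x)\,\mathrm{KL}(f(\cdot|x)\,\|\,q)=J_U(q)+\sum_x\psi(x)\,\mathrm{KL}(f(\cdot|x)\,\|\,f_q(\cdot|x)).$$
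The left side is at least the leakage of $f$, with equality when $q$ is the output law of $f$.

Taking $q$ to be the output law shows that $f$ leaks at least $J_U(q)\ge R(U)$. In particular, $R(U)\le R(\mathcal M)\le R<\infty$. Taking $q$ to be a minimizer shows that $f_q$ leaks at most $R(U)$. Finally, if $f$ leaks exactly $R(U)$, the identity forces its output law $q$ to be a minimizer and $f=f_q$.

(b) Let $q$ be a minimizer. Comparing it with $(q+\epsilon\mathbf 1_y)/(1+\epsilon)$ gives
$$\sum_{x\in U\cap S_y}\psi(x)\log\Big(1+\frac{\epsilon}{q(B_x)}\Big)\le\psi(U)\log(1+\epsilon).$$
Divide by $\epsilon$ and let $\epsilon\to0$. Fatou's lemma gives (2).

Conversely, assume (2) and denote its left side by $P(y)$. For any $q'$, the inequality $\log z\le z-1$ gives
$$J_U(q)-J_U(q')\le\sum_{x\in U}\psi(x)\Big(\frac{q'(B_x)}{q(B_x)}-1\Big)=\sum_yq'(y)P(y)-\psi(U)\le0.$$
So $q$ is a minimizer. If $q'$ is another, both inequalities are tight, which proves the last claim. ∎

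## Appendix B: Proof of Proposition 1

Let $q_i$ be the law of $Y_i$ given $Y^{i-1}$. Given $Y^{i-1}$, the location $X_i$ has law $\psi$, and the conditional law of $Y_i$ given $X_i$ is a feasible channel for $U_i$. By (1) and Lemma 1(a),
$$L_N\ge\sum_{i\le N}\mathbb E\,J_{U_i}(q_i)\ge R.$$

Define a random plan whose first $N$ entries are $Y_1,\dots,Y_N$. Given these, draw its later entries independently from $\frac1N\sum_{i\le N}q_i$. Since $q_i(B_x)\ge\psi(x)>0$ for $x\in U_i$, this sequence almost surely serves every location.

Let $X\sim\psi$ be an independent test location. Put
$$\tau=\tau(X),\quad m=\min(\tau,N),\quad m'=\min(\tau-1,N),\quad h_i=q_i(B_X).$$
For $i\le N$, the event $\{\tau\ge i\}$ is $\{X\in U_i\}$. On this event, $\Pr(\tau=i\mid X,Y^{i-1})=h_i$. Hence $\mathbb Em=\mu_N$ and
$$L_N\ge\mathbb E\sum_{i\le m}\log\frac1{h_i}.\tag{7}$$

First, the inequality $\log(1/h)\ge1-h$ gives
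$$L_N\ge\sum_{i\le N}\Pr(\tau>i)=\mathbb Em'.\tag{8}$$

Second, we have $\log(1/h)\ge\log(i-1+1/h)-(i-1)h$, and
$$\mathbb E\sum_{i\le m}(i-1)h_i=\mathbb E[(\tau-1)\mathbf 1_{\tau\le N}]\le\mathbb Em'.$$
So (7) gives $L_N\ge\mathbb EZ-\mathbb Em'$, where $Z=\sum_{i\le m}\log(i-1+1/h_i)$. We bound $Z$ in two cases.

*Case $\tau\le N$.* Here $Z\ge\log\tau!\ge\tau\log\tau-(\tau-1)=m\log\tau-m'$.

*Case $\tau>N$.* Let $\bar h=\frac1N\sum_{i\le N}h_i$. For $h\le1$ and $i\le N$,
$$i-1+\frac1h\ge\frac{i}{N+1}\Big(N+\frac1h\Big).$$
Also $N!\ge((N+1)/e)^N$, and $\log(N+1/h)$ is convex in $h$. Therefore
$$Z\ge N\log(N+1/\bar h)-N.$$
Given $(X,Y^N)$, the variable $\tau$ has mean $N+1/\bar h$. Jensen's inequality now gives $Z\ge\mathbb E[m\log\tau-m'\mid X,Y^N]$.

Combining the two cases,
$$\mathbb E[m\log\tau]\le L_N+2\,\mathbb Em'.\tag{9}$$

The left side is an average over plans, so it is at least $\Gamma_N$. With (8), this gives $\Gamma_N\le3L_N$. With $m'\le m$ and (3), it gives $L_N\ge(1-2/\lambda)\Gamma_N$ when $\lambda>2$. Finally, $\mathbb E[m\log\tau]\ge\mathbb E[m\log m]\ge\mu_N\log\mu_N$, so (9) gives $L_N\ge\mu_N(\log\mu_N-2)$. ∎

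## Appendix C: Proof of Proposition 2 and Corollaries 1 and 2

The constant $\pi^2/2$ comes from the following inequality.

**Lemma 2.** *Let $u_j(i)\ge0$, for $j\ge1$ and $1\le i\le N+1$, be nonincreasing in $i$. Let $W_i=\sum_ju_j(i)\le1$, and suppose that*
$$u_j(i)^2\le W_i\,\big(u_j(i)-u_j(i+1)\big)\quad\text{for all }j\text{ and all }i\le N.\tag{10}$$
*Then*
$$\sum_{i\le N}W_i\le\sum_ju_j(1)\min\{\kappa(j-\tfrac12)+1,\ 2N\}.$$

*Proof.* For $\theta>0$ and $s\ge0$, define
$$F_\theta(s)=\int_s^\infty\frac{dv}{(v^2+\theta^2)^2},\qquad c_\theta(s)=2(s^2+\theta^2)^2F_\theta(s),\qquad k_\theta(s)=8s^2F_\theta(s).$$
Differentiation and the formula $\int_0^\infty(v^2+\theta^2)^{-2}dv=\pi/(4\theta^3)$ give, for $s>0$,
$$2+c_\theta'=2\sqrt{c_\theta k_\theta},\qquad c_\theta(0)=\frac{\pi\theta}{2},\qquad\int_0^\infty k_\theta(s)\,d\theta=8s^2\int_s^\infty\frac{\pi\,dv}{4v^3}=\pi.\tag{11}$$

Fix $j$, and put $T_j=\sum_{i\le N}u_j(i)$. Let $u$ be the piecewise linear function on $[0,N]$ with $u(i-1)=u_j(i)$. Let $W(s)=W_i$ on $(i-1,i)$. By (10), $u^2\le-Wu'$ on each such interval. The AM–GM inequality and (11) give
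$$k_\theta W-c_\theta u'\ge2\sqrt{c_\theta k_\theta}\;u=(2+c_\theta')u.$$
That is, $k_\theta W\ge2u+(c_\theta u)'$. Integrate over $[0,N]$, using $2\int_0^Nu\ge2T_j-u_j(1)$ and $c_\theta(N)u(N)\ge0$:
$$2T_j\le\int_0^Nk_\theta W\,ds+u_j(1)\Big(\frac{\pi\theta}{2}+1\Big).$$

Now average over $\theta\in(\pi(j-1),\pi j)$. The average of $\pi\theta/2$ is $\kappa(j-\frac12)$. Since also $2T_j\le2Nu_j(1)$,
$$2T_j\le\frac1\pi\int_{\pi(j-1)}^{\pi j}\int_0^Nk_\theta W\,ds\,d\theta+u_j(1)\min\{\kappa(j-\tfrac12)+1,\ 2N\}.$$
Sum over $j$. The left sides add up to $2\sum_{i\le N}W_i$. By (11), the integral terms add up to $\sum_{i\le N}W_i$. Subtracting this finite sum proves the lemma. ∎

**Proof of (4).** Fix a plan. Let $C_j=\{x:\tau(x)=j\}\subseteq S_{\sigma_j}$, and put
$$w_j=\psi(C_j),\qquad m_j=\min(j,N),\qquad u_j(i)=\mathbb E\,\psi(C_j\cap U_i).$$

By Lemma 1, the law $q_i$ of $Y_i$ given the history satisfies (2). The conditional expected mass of $C_j$ that $Y_i$ newly covers is $V=\sum_{x\in C_j\cap U_i}\psi(x)q_i(B_x)$. By Cauchy–Schwarz and (2) with $y=\sigma_j$,
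$$\psi(C_j\cap U_i)\le\sqrt{V\,\psi(U_i)}.$$
Taking expectations and applying Cauchy–Schwarz again gives (10). Lemma 2 then gives (4).

Applying Lemma 2 from slot $s$ onward also gives
$$\sum_{i=s}^NW_i\le\kappa\sum_jm_ju_j(s).\tag{12}$$

**Proof of (5).** User $i$ leaks $\ell_i=\mathbb E\,R(U_i)$. We bound $R(U_i)$ by the law that picks $\sigma_j$ with probability $i/((i+j-1)(i+j))$. These probabilities sum to one over $j\ge1$, and they give
$$\ell_i\le W_i\log i+2\sum_ju_j(i)\log(1+j/i).\tag{13}$$

For the first term of (13), summation by parts and (12) give
$$\sum_{i\le N}W_i\log i\le\kappa\sum_jm_j\sum_{s=2}^Nu_j(s)\log\frac{s}{s-1}\le\kappa\sum_jw_jm_j\log m_j+\kappa\mu_N.$$
In the last step we used $u_j(s)\le w_j$ for $s\le m_j$, and $m_j\log\frac s{s-1}\le1$ for $s>m_j$.

For the second term, the slots $i\le m_j$ satisfy
$$\sum_{i\le m_j}\log(1+j/i)\le m_j\log\frac j{m_j}+\log\binom{2m_j}{m_j}\le m_j\log\frac j{m_j}+m_j\log4.$$
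If $m_j<i\le N$, then $j<i$ and $\log(1+j/i)\le\log2$. So the second term of (13) sums to at most
$$2\sum_jw_jm_j\log\frac j{m_j}+4\log2\sum_jw_jm_j+2\mu_N\log2.$$

Add the two bounds, and use $2\le\kappa$ and $\mu_N\le\kappa\sum_jw_jm_j$. Since $4\log2+\kappa(\kappa+2\log2)<34$,
$$\sum_{i\le N}\ell_i\le\sum_jw_jm_j(\kappa\log j+34).\tag{14}$$
This is (5).

**Proof of (6).** The first user leaks $R$. The proof of (14) applies to users $2,\dots,N$, renumbered from one, with $u_j(2)$ in place of $w_j$. For $j=1$ we have
$$u_1(2)\le W_2=\mathbb E[1-q_1(B_X)]\le R.$$
For $j\ge2$ we have $u_j(2)\le w_j$ and $\kappa\log j+34\le54\log j$. Hence $L_N^{eq}\le35R+54\sum_jw_jm_j\log j$. Take the infimum over plans. ∎

**Proof of Corollary 1.** A plan with $\mathbb E[\tau\log\tau]<\infty$ bounds $\Gamma_N$ uniformly in $N$, and Theorem 1 applies.

Conversely, suppose $L_N^{opt}$ is bounded. Let selfish users arrive forever, and let $T$ be the first slot whose query serves an independent test location. By (8), (9) and Theorem 1,
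$$\mathbb E[\min(T,N)\log\min(T,N)]\le3L_N^{eq}=O(1).$$
Monotone convergence gives $\mathbb E[T\log T]<\infty$. So almost every query sequence is a plan of the required kind. ∎

**Proof of Corollary 2.** Fix a type, and let $i$ count only its users. Queries by other types can only shrink its uncovered set. Thus $u_j(1)\le w_j$, and (10) and (13) still hold. So do the bounds $\ell_1\le R$ and $W_2\le R$. The proofs of (4)–(6) use nothing else. Proposition 1, applied to this type alone, gives the factor 197. ∎

## Appendix D: Proof of the Lower Bound in Theorem 2

Fix integers $n\ge20$ and $K\ge3$. Let $p_b=c/b^2$ for $1\le b\le n$, with $c$ chosen so that $\sum_bp_b=1$. There are $nK$ districts, grouped into $n$ blocks of $K$. Each district $j$ in block $b$ has mass $w_j=p_b/K$.

**Step 1: The slowest trajectory allowed by (10).** Define
$$u_j(1)=w_j,\qquad W_i=\sum_ju_j(i),\qquad v_j(i)=\frac{u_j(i)}{W_i},\qquad u_j(i+1)=u_j(i)(1-v_j(i)).$$
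Districts in one block have equal masses, so $0<v_j(i)\le1/K$. Consequently
$$\frac1{u_j(i+1)}-\frac1{u_j(i)}=\frac1{W_i-u_j(i)}\le\frac K{(K-1)W_i}.$$

Put
$$z_i=\sum_{s<i}\frac1{(K-1)W_s},\qquad\Phi(z)=\sum_{b\le n}\frac1{1/p_b+z}.$$
Then $W_i\ge\Phi(z_i)$ and $z_i\to\infty$. Since $W_i=(K-1)W_i^2(z_{i+1}-z_i)$ and $\Phi$ is decreasing,
$$\sum_{i\ge1}W_i\ge(K-1)\int_0^\infty\Phi(z)^2\,dz.$$

For $2\le t\le n/2$,
$$\Phi(t^2/c)\ge c\int_1^n\frac{db}{b^2+t^2}\ge\frac ct\Big(\frac\pi2-\frac tn-\frac1t\Big)>0.$$
Substituting $z=t^2/c$ gives
$$\int_0^\infty\Phi^2\,dz\ge2c\int_2^{n/2}\Big(\frac{\pi^2}4-\frac{\pi t}n-\frac\pi t\Big)\frac{dt}t>c(\kappa\log n-14).$$
Since $v_j(i)\le1/K$, we can fix a finite $N$ such that
$$\sum_{i\le N}\sum_ju_j(i)\log\frac1{v_j(i)}>c(\kappa\log n-14)(K-1)\log K.\tag{15}$$

The vectors $v(1),\dots,v(N)$ are distinct. To see this, take $j$ in block 1 and $j'$ in block 2. Each step multiplies $u_j-u_{j'}$ by $1-v_j-v_{j'}>0$, so $u_j>u_{j'}$ throughout. Each step therefore multiplies $v_j/v_{j'}$ by $(1-v_j)/(1-v_{j'})<1$.

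**Step 2: A perturbation that makes preferences strict.** Consider an array $h$ with entries $h_j(i)\in(0,1)$ for $i\le N$. Define
$$u_j^h(i)=w_j\prod_{s<i}(1-h_j(s)),\qquad v_j^h(i)=\frac{u_j^h(i)}{\sum_lu_l^h(i)},\qquad\rho_j(i)=\frac{v_j^h(i)}{h_j(i)}.$$
We claim that there are rational arrays $h$, arbitrarily close to $v$, such that
$$\rho_j(i)<1\ \text{ for all }i,j,\qquad\sum_j\rho_j(i)h_j(s)<1\ \text{ for all }s\ne i.\tag{16}$$

Define $h$ recursively in $i$ by $h_j(i)=v_j^h(i)^{1-\epsilon}$. As $\epsilon\to0$, both $h$ and $v^h$ tend to $v$. So the probability vectors $v^h(i)$ are distinct for small $\epsilon>0$. Now $\rho_j(i)=v_j^h(i)^\epsilon<1$, and the strict case of Hölder's inequality gives
$$\sum_jv_j^h(i)^\epsilon\,v_j^h(s)^{1-\epsilon}<1\qquad(s\ne i).$$
The conditions (16) are open in $h$, which proves the claim.

Choose such a rational $h$ close enough to $v$ that $h_j(i)\le2/K$ and (15) still holds with $(u^h,h)$ in place of $(u,v)$. Then choose a common denominator $G$ so large that the sums in (16) stay below one after multiplication by $G/(G-1)$.

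**Step 3: The instance and its equilibria.** A location is a tuple $(j,\omega_1,\dots,\omega_N)$, where $\omega_s\subseteq\{1,\dots,G\}$ has size $Gh_j(s)$. The mass $w_j$ is spread uniformly over the tuples of district $j$. Besides $\bot$, there are two kinds of query:

- $\alpha_j$ serves district $j$.
- $\beta_{s,r}$, for $s\le N$ and $r\le G$, serves all locations with $r\in\omega_s$.

Every query serves mass at most $2/K$.

We show by induction that, in every equilibrium, user $i$ sends a query of the form $\beta_{i,r}$. Suppose the earlier queries were $\beta_{s,r_s}$ for $s<i$. Then district $j$ has uncovered mass $u_j^h(i)$. The query $\beta_{s,r}$ serves a fraction $h_j(s)$ of this mass if $s\ge i$. It serves a fraction at most $h_j(s)G/(G-1)$ if $s<i$.

Let $q$ be uniform on $\beta_{i,1},\dots,\beta_{i,G}$. Then $q(B_x)=h_j(i)$ throughout district $j$. The left side of (2), divided by $\psi(U_i)$, is

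- $\rho_j(i)<1$ for the query $\alpha_j$;
- less than one for $\beta_{s,r}$ with $s\ne i$, by the choice of $G$;
- exactly one for $\beta_{i,r}$.

By Lemma 1(b), $q$ is optimal. Moreover, every optimal law is supported on the queries $\beta_{i,r}$ and has the same values $q(B_x)$ on $U_i$. This completes the induction. Every equilibrium therefore has
$$L_N^{eq}=\sum_{i\le N}\sum_ju_j^h(i)\log\frac1{h_j(i)}>c(\kappa\log n-14)(K-1)\log K.\tag{17}$$

To realize this instance on a graph, join each location by a unit edge to every query that serves it, and take service radius one. A query placed at a location vertex serves only that location. It satisfies (2) strictly because $\alpha_j$ does, so allowing such queries changes nothing.

**Step 4: A better decentralized scheme.** Order the districts by block. A user in an uncovered district $j$ sends $\alpha_j$. Any other user queries the first uncovered district, or sends $\bot$ if none remains.

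Each of the first $nK$ users covers a new district, and later users leak nothing. Given the history, $Y_i$ is determined by whether the user misses and, if he does, by his district. So its entropy is at most $\log2+\psi(U_i)\log(nK)$.

Let $P_b=p_1+\dots+p_b$. Consider the slots at which the first uncovered district lies in block $b$. In each of them the miss probability is at most $1-P_{b-1}$, and a new district of block $b$ is covered with probability at least $P_b$. The expected number of such slots is thus at most $K/P_b$.

We have $P_b\ge c$, $1-P_b\le c/b$ and $1-P_{b-1}\le2c/b$. Hence
$$\frac{\mu_N}K\le\sum_b\frac{1-P_{b-1}}{P_b}=\sum_bb\,p_b+\sum_b\frac{(1-P_{b-1})(1-P_b)}{P_b}\le c(\log n+5).$$
It follows that
$$L_N^{opt}\le nK\log2+c(\log n+5)K\log(nK).\tag{18}$$

Let $K\to\infty$ with $n$ fixed. Eventually $2/K\le\delta_0$, so (17) and (18) give
$$\mathrm{PoA}(\delta_0)\ge\frac{\kappa\log n-14}{\log n+5}.$$
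Letting $n\to\infty$ finishes the proof. ∎

## Appendix E: Proof of Proposition 3

Each query serves $O(1)$ points, so every plan has $\Pr(\tau>k)=\Omega(k^{1-a})$ for $k\ge1$. The plan that lists $\mathbb Z^d$ by distance from the origin has $\Pr(\tau>k)=O(k^{1-a})$.

Let $g(k)=\min(k,N)\log k$. The increment $g(k+1)-g(k)$ is $\Theta(\log(k+1))$ for $k<N$ and $\Theta(N/k)$ for $k\ge N$. Summing these increments against $\Pr(\tau>k)$ gives
$$\Gamma_N=\Theta\Big(\sum_{k<N}k^{1-a}\log(k+1)+N^{2-a}\Big).$$
Since $R\le H(X)<\infty$, Theorem 1 gives the three rates.

In a hiding scheme, queries are sent only at misses, and together they serve every visited point. There are $\Omega(N^{1/a})$ points with $\psi(x)\ge1/N$, and each is visited with probability at least $1-1/e$. So $\mu_N=\Omega(N^{1/a})$. Proposition 1 then gives $L_N^{hide}=\Omega(N^{1/a}\log N)$.

For the matching upper bound, let each user who misses query his own location. Let $F_x\in\{1,\dots,N,\infty\}$ be the time of the first visit to $x$. The transcript is a function of these times, so $L_N\le\sum_xH(F_x)$.

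We always have $H(F_x)\le\log(N+1)$. When $\psi(x)\le1/e$, we also have $H(F_x)\le N\psi(x)\log(e/\psi(x))$. Use the first bound for $|x|\le N^{1/(ad)}$ and the second elsewhere. Each part sums to $O(N^{1/a}\log N)$. ∎

## Appendix F: Proof of Proposition 4

In any scheme, the event $\{X_i\in U_{i+1}\}$ has probability zero under the joint law and probability $W_{i+1}$ under the product law. With the random plan of Appendix B, this gives
$$A_N\ge\sum_{i=2}^{N+1}W_i=\mathbb Em'\ge\inf_\sigma\mathbb E\min(\tau-1,N).$$

In an equilibrium, later queries are independent of $X_i$ given $Y^i$. By Lemma 1(a), the $i$-th term of $A_N$ is therefore
$$\mathbb E\sum_{x\in U_i}\psi(x)\,\mathrm{TV}\big(q_i(\cdot\,|B_x),q_i\big)=\mathbb E\sum_{x\in U_i}\psi(x)\big(1-q_i(B_x)\big)=W_{i+1}.$$

Append one more selfish user and apply (4). For every plan,
$$A_N=\mu_{N+1}-1\le\mathbb E\min\{\kappa(\tau-\tfrac12),\ 2N+1\}\le\kappa\,\mathbb E\min(\tau-1,N)+\frac\kappa2.$$
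This proves the first claim. If $K$ queries serve all locations, a random ordering of them has $\mathbb E\tau\le(K+1)/2$. The same display then gives $A_N\le\kappa K/2$. ∎

## Appendix G: Proof of Proposition 5

Give mass $\frac12-\epsilon$ to each *inner* point $\pm(1,1)$ and mass $\epsilon$ to each *outer* point $\pm(3,-3)$. Queries lie in $\mathbb Z^2$, guesses lie in $\mathbb R^2$, and the service radius is 2. The origin is an optimal guess under the prior. No query serves an outer point together with another location.

In the distance game, the first user's query identifies an outer location whatever channel he uses. It is therefore optimal for both inner points to query the origin. His shortfall is $12\epsilon$. With probability $1-2\epsilon$, exactly the two outer points remain uncovered.

In that state, suppose a query can come from $\pm(3,-3)$. The adversary may then guess $\pm(1,-1)$ in place of the origin. This leaves his distance to both inner points unchanged and saves 2 on the outer point. So every channel has shortfall at least $4\epsilon$.

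One channel attains this bound. Each outer point queries itself and is joined by mass $\epsilon$ from each inner point, while the remaining inner mass stays silent. The coordinatewise medians of the resulting posteriors are exactly the guesses above, and the origin remains optimal after silence.

Let users play this channel in this state, and any optimal channel in other states. The state persists with probability $1-6\epsilon$ per slot. As $N\to\infty$, the total shortfall tends to at least
$$12\epsilon+(1-2\epsilon)\frac{4\epsilon}{6\epsilon}>\frac23.$$

Now take an equilibrium of Definition 2. By Lemma 1(b), $q_1(B_x)$ equals $1-2\epsilon$ at the inner points and $\epsilon$ at the outer points. Hence $W_2\le4\epsilon$. Every query covers a new location until none remains, so $W_5=0$. Proposition 4 gives $A_N\le12\epsilon$. The diameter of $\mathcal M$ is 12, so the total shortfall is at most $144\epsilon$. ∎
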